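# Perturbed Kullback–Leibler Tail Bounds with the Exact Exponent for Matrix Beta and Dirichlet Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove perturbed Kullback–Leibler (KL) tail bounds for the eigenvalues of matrix Dirichlet-weighted sums, that is, of the compression of an arbitrary self-adjoint matrix to a random $k$-dimensional subspace. For an explicit exponent $I$, the upper tail of the largest eigenvalue is at most $e^{-I}$ over $\mathbb C$ and at most $2e^{-I}$ over $\mathbb R$. There is no dimensional factor, and no condition on the spectrum or the dimensions. The exponent is exact: up to a fixed power of $1+I$, the same quantity is a lower bound once $k$ is increased by two (over $\mathbb C$) or four (over $\mathbb R$). The proofs turn the atom removed by the perturbation into a diffusing particle, whose escape probability equals the tail probability.

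## 1 Introduction

Let $\mathbb F$ be $\mathbb R$ or $\mathbb C$, and set $\theta=1/2$ or $\theta=1$ accordingly. Let $O$ be a uniformly distributed $n\times k$ matrix over $\mathbb F$ with orthonormal columns, and let $o_1^*,\dots,o_n^*$ be its rows. The matrices $X_j=o_jo_j^*$ sum to the identity and follow the *matrix Dirichlet distribution* with all parameters equal to $\theta$. Grouping them produces any parameters in $\theta\mathbb N$.

If $F$ is self-adjoint with eigenvalues $f_1\ge\dots\ge f_n$, its compression $O^*FO$ has the law of $\sum_jf_jX_j$. We write $\Lambda^{(k)}_1\ge\dots\ge\Lambda^{(k)}_k$ for the eigenvalues of this compression. When $F$ is a projection, $O^*FO$ is a *matrix Beta* variable. Its largest eigenvalue is then Roy's largest root, and it also measures the distortion of a subspace under a random projection.

For $k=1$, tail probabilities are controlled at every sample size by KL exponents [5]. Henzi and Dümbgen [7] sharpened the Beta bound. Perrault [15] interpreted their improvement as a *perturbation*, in which mass is removed from the base measure before the divergence is computed, and carried it over to Dirichlet-weighted sums. Two-sided scalar bounds appear in [2].

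For general $k$, the sharp results we know of are asymptotic (Table 1). They give the Tracy–Widom limit in the Beta case [11], and a large deviation principle for indefinite Gaussian covariance matrices [10, 13], which are congruent to shifted compressions. Finite-dimensional inequalities have been developed for the classical ensembles [1, 9, 12], using structure that a general $F$ lacks.

| Result | $k$ | Weights $f_j$ | Regime |
|---|---|---|---|
| Perturbed KL upper bound [7, 15] | $1$ | arbitrary | all $n$ |
| Two-sided Gaussian-type bound [2] | $1$ | large extreme atoms | all $n$ |
| Tracy–Widom limit [11] | $\propto n$ | two values | $n\to\infty$ |
| Large deviation rate [10] | $\propto n$ | convergent, no outliers | $n\to\infty$ |
| Two-sided bound (1.1) | arbitrary | arbitrary | all $n$ |

*Table 1: Results on the upper tail of $\Lambda_1^{(k)}$.*

Is there a matrix version of the perturbed KL bound that holds in every dimension and loses nothing in the exponent? We show that there is. For $u<f_1$, let

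$$
I=\theta\sup_{f_1<z\le z'}\log\frac{R(z)}{R(z')},\qquad R(z)=\frac{\prod_{j\ge2}(z-f_j)}{(z-u)^{n-k}} .
$$

The perturbation is the omission of $f_1$ from the product. Theorems 3.1 and 3.2 give, with an absolute constant $C$,

$$
\theta\,\mathbb P\big(\Lambda_1^{(k)}\ge u\big)\ \le\ e^{-I}\ \le\ C(1+I)^C\,\mathbb P\big(\Lambda_1^{(k+2/\theta)}\ge u\big),\tag{1.1}
$$

where the second inequality requires $k+2/\theta\le n$. This one estimate covers edge fluctuations, large deviations, outliers of $F$, and thresholds arbitrarily close to $f_1$. Theorem 3.1 also shows that larger perturbations control the subsequent eigenvalues.

Our method has three antecedents. Proposition 5.1 is an analogue, for weights of both signs, of Muirhead's differential equations for the largest Wishart root [6, 14]. Representing an eigenvalue tail as an escape probability goes back to the soft-edge limits of [3, 16]. The integral used in the real case is modelled on the Euler-integral martingales of Schramm–Loewner evolution [4]. We do not use any result from these papers.

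### 1.1 Notation and preliminaries

Let $\mu$ be a finite measure with compact support in $(-\infty,f_{\max}]$. For $u<f_{\max}$ and $\gamma\ge0$, define

$$
\mathcal K_\gamma(\mu,u,f_{\max})\triangleq\sup_{0<s\le t<1/(f_{\max}-u)}\left\{\int\log\frac{1-t(f-u)}{1-s(f-u)}\,\mu(df)-\gamma\log\frac ts\right\}.\tag{1.2}
$$

For $\gamma=0$, concavity allows us to send $s$ to $0$. Then (1.2) is the mass of $\mu$ times the minimal KL divergence $\mathcal K_{\inf}$ of the normalized measure, in its variational form [8]. For $1\le i\le k$ and $u<f_i$, put

$$
I_i\triangleq\mathcal K_{\theta(k-i)}\Big(\theta\sum_{j>i}\delta_{f_j},\,u,\,f_i\Big).
$$

This corresponds to a perturbation of mass $i\theta$. The substitutions $z=u+1/t$ and $z'=u+1/s$ show that $I_1=I$.

Let $g_1,\dots,g_n\in\mathbb F^d$ be independent, with density proportional to $e^{-|g|^2}$. For $x\in\mathbb R^n$, define

$$
H\triangleq\sum_jx_jg_jg_j^*,\qquad P_{d,\ell}(x)\triangleq\mathbb P(H\text{ has at least }\ell\text{ non-negative eigenvalues}),\qquad P_d\triangleq P_{d,1}.
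$$

These probabilities are non-decreasing in each $x_j$ and invariant under positive scaling of $x$. If $d=k$ and $G$ has rows $g_j^*$, we may take $O=G(G^*G)^{-1/2}$. Sylvester's law of inertia then gives

$$
\mathbb P\big(\Lambda^{(k)}_\ell\ge u\big)=P_{k,\ell}(x),\qquad x_j=f_j-u .
$$

The exponents $I_i$ also depend on $(F,u)$ only through $x$.

## 2 A perturbed KL for matrix Beta distributions

We first make the bound explicit when $F$ is a projection. For $p,q\ge0$ with $p+q<1$, set

$$
u_\pm\triangleq\Big(\sqrt{p(1-q)}\pm\sqrt{q(1-p)}\Big)^2,\qquad
\mathrm{kl}_q(p,u)\triangleq\int_{u_+}^u\frac{\sqrt{(v-u_+)(v-u_-)}}{v(1-v)}\,dv .
$$

For $q=0$, this is the binary divergence $\mathrm{kl}(p,u)$. Since $v(1-v)\le1/4$, we have for $u\ge u_+$

$$
\mathrm{kl}_q(p,u)\ge\max\Big\{2(u-u_+)^2,\ \tfrac83\sqrt{u_+-u_-}\,(u-u_+)^{3/2}\Big\}.
$$

The following consequence of Theorem 3.1 therefore contains both a Hoeffding-type bound and a bound with the Tracy–Widom power $3/2$.

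**Corollary 2.1.** *Let $F$ be a projection of rank $m$, where $m,k\ge2$ and $m+k\le n$. Put $p=\frac{m-1}{n-1}$ and $q=\frac{k-1}{n-1}$. For $u_+\le u<1$, we have $I=\theta(n-1)\,\mathrm{kl}_q(p,u)$. Hence*

$$
\mathbb P\big(\Lambda^{(k)}_1\ge u\big)\le\theta^{-1}\exp\big(-\theta(n-1)\,\mathrm{kl}_q(p,u)\big).
$$

*Proof.* Write $\log R=(n-1)L$, where

$$L(z)=p\log(z-1)+(1-p)\log z-(1-q)\log(z-u).$$

On $(1,\infty)$, $L'$ has the sign of $Q(z)=qz^2-(u-p+q)z+u(1-p)$, whose discriminant is $(u-u_+)(u-u_-)$. Since $Q(1)>0$ and $u_+>p+q$, both roots $z_1\le z_2$ exceed $1$. Thus $I=\theta(n-1)(L(z_1)-L(z_2))$.

The difference $L(z_1)-L(z_2)$ vanishes at $u=u_+$. Using $Q(u)=(1-q)u(1-u)$, its derivative in $u$ is

$$
\frac{(1-q)(z_2-z_1)}{(z_1-u)(z_2-u)}=\frac{\sqrt{(u-u_+)(u-u_-)}}{u(1-u)}.\qquad\square
$$

## 3 Perturbed KL for matrix Dirichlet distributions

We now allow any $F$. We let $\lambda=1/x_1$ diffuse in a potential $K$ generated by the other coordinates. These coordinates move as well, in a way that makes the tail probability a martingale. The perturbed exponent $I$ is the height that $\lambda$ must climb to cross the barrier of $K$. We estimate the probability of crossing with explicit super- and submartingales.

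### 3.1 The removed atom as a diffusing particle

**Reductions.** Appending a zero coordinate to $x$ changes neither the probabilities nor the exponents. If $x^{(m)}\downarrow x$, then $P_{d,\ell}(x^{(m)})\downarrow P_{d,\ell}(x)$ and $I_i(x^{(m)})\uparrow I_i(x)$. So it suffices to work on

$$
\mathcal X\triangleq\{x:\ x_1>x_2>\dots>x_n,\ x_2>0,\ x_j\ne0\text{ for all }j\}.
$$

For bounds on the largest eigenvalue, we may also assume $k\ge2$. Indeed, append a coordinate $-M$, increase the dimensions by one, and let $M\to\infty$. The matrix $H-Mgg^*$ is negative definite for large $M$ exactly when $H$ is negative definite on $g^\perp$. Hence $P_{d+1}(x,-M)\downarrow P_d(x)$. Meanwhile the objective in (1.2) changes by $\theta\log\frac{s(1+tM)}{t(1+sM)}$, which increases to $0$.

**The diffusion.** Put $\gamma=\theta(k-1)>0$ and $\lambda=1/x_1$. For $0<w<1/x_2$, let $b_j(w)=1/(1-wx_j)$ and

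$$
K(w)\triangleq\gamma\log w-\theta\sum_{j\ge2}\log(1-wx_j),\qquad
\kappa(w)\triangleq wK'(w)=\gamma+\theta\sum_{j\ge2}(b_j(w)-1).
$$

For a function $V$ of $x$, define

$$
DV\triangleq\lambda\partial_\lambda V,\qquad
\dot V\triangleq-\theta\sum_{j\ge2}b_j(\lambda)\,x_j\partial_{x_j}V,
$$

$$
\mathcal L_dV\triangleq D^2V-\big(\kappa(\lambda)+\theta(d-k)\big)DV+\dot V .
$$

Proposition 5.1 states that $\mathcal L_dP_{d,\ell}=0$. Thus $P_{d,\ell}$ is a bounded martingale along the diffusion with generator $\mathcal L_d$.

If fewer than $d$ coordinates of $x$ are negative, then $P_d=1$. Otherwise, set $y\triangleq\log(x_1/|x_{n-d+1}|)$. By Proposition 5.2, the time $T_Y$ at which $y$ leaves $(-Y,Y)$ is almost surely finite, and

$$
P_d\to1\ \text{ as }y\to\infty,\qquad P_d\to0\ \text{ as }y\to-\infty,\tag{3.1}
$$

uniformly in $x$ for fixed $n$. Below, $o(1)$ refers to $Y\to\infty$.

**The barrier.** The identity $b_j(\lambda)-b_j(w)=(\lambda-w)x_jb_j(\lambda)b_j(w)$ gives, for fixed $w$,

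$$
\dot K(w)=-\theta w\,\frac{\kappa(\lambda)-\kappa(w)}{\lambda-w}.\tag{3.2}
$$

The function $\kappa$ is strictly convex, and it is positive near both ends of $(0,1/x_2)$. If $\kappa\ge0$ everywhere, then $I=0$. Otherwise it has two simple zeros, which from now on we denote by $s<t$. Put

$$
p(w)\triangleq K(s)-K(w),\qquad A\triangleq p(t),\qquad r(w)\triangleq-\frac{\kappa(w)}{w-s}.
$$

Then $I=p(\lambda\wedge t)$ if $\lambda>s$, and $I=0$ otherwise. By (3.2),

$$
\dot A=\theta\lambda(t-s)\,\frac{\kappa(\lambda)}{(\lambda-s)(\lambda-t)}\ge0 .
$$

So the height $A$ of the barrier never decreases along the diffusion, and the two zeros persist.

By convexity, $r$ is positive and decreasing on $(0,t)$. Hence

$$
\frac{p(w)}{(w-s)^2}=\int_0^1h\,\frac{r(s+h(w-s))}{s+h(w-s)}\,dh\quad\text{is non-increasing on }(0,t].\tag{3.3}
$$

Taking the second divided difference of $\kappa$ at $s,t,w$ shows that

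$$
\frac{w\,r(w)}{t-w}=\theta\sum_{j\ge2}x_j^2\,b_j(s)b_j(t)\,wb_j(w)\quad\text{is increasing.}\tag{3.4}
$$

### 3.2 The upper bound

**Theorem 3.1.** *For every self-adjoint $F$, all $1\le\ell\le k\le n$ and all $u<f_\ell$,*

$$
\mathbb P\big(\Lambda^{(k)}_\ell\ge u\big)\le\theta^{-\ell}\exp\Big(-\sum_{i=1}^\ell I_i\Big).
$$

*Proof.* We first take $\ell=1$. We may assume $I>0$, so that $\lambda>s$ and at least $k$ coordinates are negative.

Run the diffusion with generator $\mathcal L_k$, together with a marked point $a$ that starts at $s$ and obeys

$$
\frac{da}{d\tau}=-\frac{\theta a^2}{\lambda-a}.
$$

Write $\mathcal L$ for the joint generator. Let $T$ be the first time at which $\lambda=a$, $\lambda=s$, $a=t$ or $|y|=Y$. The point $a$ stays positive up to time $T$, and (3.2) gives

$$
\mathcal L\,K(a)=-\theta\kappa(\lambda)\frac a{\lambda-a}.\tag{3.5}
$$

Let $\xi=1$ if $\theta=1$. If $\theta=1/2$, let $\xi$ be random with density $1/(\pi\xi\sqrt{\xi-1})$ on $(1,\infty)$. In both cases $\mathbb P(\xi\le2)=\theta$. Define

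$$
\phi(w)\triangleq e^{K(w\wedge t)},\qquad U\triangleq e^{-K(a)}\,\mathbb E_\xi\,\phi\big(a+(\lambda-a)\xi\big).
$$

As $\phi$ is non-increasing on $[s,\infty)$, the initial value of $U$ is at most $e^{-I}$. Since $K'(t)=0$, the function $U$ is $C^1$ on $\{\lambda>a\}$. Its second $\lambda$-derivative is locally bounded and continuous off $\{\lambda=t\}$, so Itô's formula applies.

*Step 1: $\mathcal LU\le0$ before time $T$.* If $\lambda>t$, then $U=e^{K(t)-K(a)}$ and $\kappa(\lambda)>0$. Therefore

$$
\mathcal LU=\theta\kappa(\lambda)\Big(\frac a{\lambda-a}-\frac t{\lambda-t}\Big)U\le0 .
$$

Now let $s<\lambda<t$, so that $\kappa(\lambda)<0$. If $\theta=1$, then (3.2) gives $\mathcal Le^{K(\lambda)}=0$. Hence $\mathcal LU=\kappa(\lambda)\frac a{\lambda-a}U\le0$.

If $\theta=1/2$, fix $\xi>1$ and put $w=a+(\lambda-a)\xi$. By (3.2),

$$
\dot\phi(w)=\frac{\kappa(\lambda)}2\,\frac{w\wedge t}{(w\wedge t)-\lambda}\,\phi(w)-\frac{w^2}{2(w-\lambda)}\,\phi'(w).
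$$

Expanding $w=\lambda\xi-a(\xi-1)$ yields

$$
\lambda\xi+\frac{a^2(\xi-1)}{2(\lambda-a)}-\frac{w^2}{2(w-\lambda)}=\lambda^2\xi^2\Big(\frac1{w-a}-\frac1{2(w-\lambda)}\Big).
$$

Combining these two identities with (3.5), we obtain

$$
\begin{aligned}
e^{K(a)}\mathcal L\big[e^{-K(a)}\phi(w)\big]={}&\lambda^2\xi^2\Big[\phi''+\Big(\frac1{w-a}-\frac1{2(w-\lambda)}\Big)\phi'\Big]-\lambda\xi\kappa(\lambda)\phi'\\
&+\frac{\lambda\kappa(\lambda)}2\Big(\frac1{(w\wedge t)-\lambda}+\frac1{\lambda-a}\Big)\phi .
\end{aligned}
$$

The variable $w$ has density $\varpi(w)\propto(w-a)^{-1}(w-\lambda)^{-1/2}$ on $(\lambda,\infty)$. Viewing $\xi=(w-a)/(\lambda-a)$ as a function of $w$, the last display multiplied by $\varpi$ equals

$$
\partial_w\Big[\lambda\xi\varpi\,\big(\lambda\xi\phi'-\kappa(\lambda)\phi\big)\Big]
+\frac{\lambda\kappa(\lambda)}2\Big(\frac1{(w\wedge t)-\lambda}-\frac1{w-\lambda}\Big)\phi\,\varpi .
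$$

The expression in square brackets is $O(w^{-1/2})$ at infinity. It is $O((w-\lambda)^{1/2})$ at $\lambda$, because $\lambda\phi'(\lambda)=\kappa(\lambda)\phi(\lambda)$. The second term is non-positive. Integrating over $w$ gives $\mathcal LU\le0$.

*Step 2: the values at time $T$.* There are four cases.

- If $\lambda=a$ or $a=t$, then $U=1$.
- If $\lambda=s>a$, then (3.3) gives $p(w\wedge t)\le p(a)$ for $s\le w\le2s-a$. Hence $U\ge\mathbb P(\xi\le2)=\theta$.
- If $y=Y$, bound $1-b_j(w)$ by $1$ for the last $k-1$ indices, and by $w|x_{n-k+1}|$ for the others. This gives $-K'\le n|x_{n-k+1}|$. Since $w\le2\lambda$ when $\xi\le2$, we get $U\ge\theta\exp(-2ne^{-Y})$.
- If $y=-Y$, then $P_k=o(1)$ by (3.1).

In every case $\theta P_k\le U+o(1)$ at time $T$. The process $P_k$ is a bounded martingale, and $U$ is a non-negative local supermartingale. Taking expectations and letting $Y\to\infty$ proves $\theta P_k(x)\le e^{-I}$.

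*Step 3: the other eigenvalues.* Let $\ell\ge2$ and $Q=P_{k-1,\ell-1}(x_2,\dots,x_n)$. We claim that

$$
P_{k,\ell}(x)\le P_k(x)\,Q(x).\tag{3.6}
$$

Restricting $H$ to $g_1^\perp$ and using interlacing gives $P_{k,\ell}\le Q$. This settles the case of fewer than $k$ negative coordinates, where $P_k=1$.

Otherwise, run the diffusion. Scale invariance and monotonicity of $Q$ give

$$
\dot Q=-\theta\sum_{j\ge2}(b_j(\lambda)-1)\,x_j\partial_{x_j}Q\le0,
$$

since $(b_j(\lambda)-1)x_j\ge0$. So $Q$ does not increase along the path. Stopping at $T_Y$ yields

$$P_{k,\ell}(x)\le Q(x)\,\mathbb P(y_{T_Y}=Y)+o(1).$$

By (3.1) and the martingale property, $\mathbb P(y_{T_Y}=Y)\to P_k(x)$. This proves (3.6).

Iterating, $P_{k,\ell}(x)\le\prod_{i\le\ell}P_{k-i+1}(x_i,\dots,x_n)$. The case $\ell=1$ bounds the $i$-th factor by $\theta^{-1}e^{-I_i}$. $\square$

### 3.3 The lower bound

Increasing the dimension by $2/\theta$ adds a constant drift that pushes $\lambda$ toward $0$. We first show that a particle near the top of the barrier escapes with probability bounded below. We then estimate the cost of getting there.

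**Theorem 3.2.** *There are absolute constants $c,C>0$ with the following property. Let $F$ be self-adjoint, $u<f_1$, $k\ge1$ and $d=k+2/\theta\le n$. If $I$ is the exponent for dimension $k$, then*

$$
\mathbb P\big(\Lambda_1^{(d)}\ge u\big)\ge c\,(1+I)^{-C}e^{-I}.
$$

*Proof.* We may assume that at least $d$ coordinates are negative, since otherwise $P_d=1$. Write $\mathcal L=\mathcal L_d$, so that $\mathcal LV=D^2V-(\kappa(\lambda)+2)DV+\dot V$. We use the unperturbed exponent

$$
J\triangleq\sup_{0<w\le w'<\lambda}\big(\hat K(w)-\hat K(w')\big)\le I,\qquad \hat K(w)\triangleq K(w)-\theta\log(1-w/\lambda).
$$

For $y\le-\log2$, the choice $w=1/|x_{n-d+1}|$ and $w'=\lambda/2$ gives $J\ge(\theta d-\gamma)\log(e^{-y}/2)-n\log2$. Consequently,

$$
J\to\infty\ \text{ and }\ I\to\infty\quad\text{uniformly as }y\to-\infty.\tag{3.7}
$$

It suffices to treat $I>50$. To see this, note that when $f_1>f_2$, the exponent $I$ is continuous in $u$, because the supremum can locally be restricted to a compact set. By (3.7), it tends to infinity as $u\uparrow f_1$. If $I\le50$, we may therefore increase $u$ until $I=51$, which only decreases the probability.

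Since $A\ge I$ and $A$ never decreases, we have $A\ge50$ along every path below.

*Step 1: if $A\ge50$ and $I\le8$, then $P_d\ge c_0$ for an absolute $c_0>0$.*

On $\{\lambda<t\}$, write $p=p(\lambda)$, $r=r(\lambda)$ and $\delta=\lambda-s$. The function $\rho=\operatorname{sgn}(\delta)\sqrt{2p}$ is smooth. We have $Dp=\delta r$, and (3.2) gives $\dot p=\theta sr-\theta D^2p$. Therefore

$$
\mathcal Lp=(Dp)^2+sr+\delta\big[(1-\theta)(r+Dr)-2r\big].
$$

The square bracket is negative, because $r>0$ and $Dr\le0$. Since $\rho\,\mathcal L\rho=\mathcal Lp-(D\rho)^2$, it follows that

$$
\mathcal L\rho\le(D\rho)^2\Big[\rho+\frac1\rho\Big(\frac{2sp}{\delta^2r}-1\Big)\Big].
$$

Put $w_h=s+h\delta$. For $\delta>0$, (3.3) and (3.4) give

$$
\frac{2sp}{\delta^2r}=\int_0^12h\,\frac{s\,r(w_h)}{w_h\,r(\lambda)}\,dh\le\frac{t-s}{t-\lambda}\int_0^12h\,\frac{s\lambda}{w_h^2}\,dh\le\frac{t-s}{t-\lambda}.
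$$

The last step is Chebyshev's integral inequality, together with $\int_0^1s\lambda w_h^{-2}dh=1$. For $\delta<0$, both inequalities are reversed. In either case,

$$
\mathcal L\rho\le(D\rho)^2\Big[\rho+\frac{\delta}{\rho\,(t-\lambda)}\Big].
$$

By (3.3), $|\delta|/(t-s)\le|\rho|/\sqrt{2A}\le|\rho|/10$. On $\{\rho\le5\}$, we thus have $t-\lambda\ge(t-s)/2$ and $\mathcal L\rho\le(\rho+1)(D\rho)^2$. If $\bar N$ denotes the standard Gaussian tail, this says that $\mathcal L\bar N(\rho+1)\ge0$ there.

The assumption $I\le8<A$ means that initially $\lambda<t$ and $\rho\le4$. Stop when $\rho=5$ or $|y|=Y$. Until then $\lambda<t$ and $I\le25/2$, so (3.7) excludes an exit at $y=-Y$ for large $Y$. By optional stopping, the exit occurs at $y=Y$ with probability at least $c_0\triangleq\bar N(5)-\bar N(6)$. Now (3.1) gives $P_d\ge c_0$.

*Step 2: if $A\ge50$ and $J\le1$, then $P_d\ge c_0$.*

If $\lambda\le s$, then $I=0$. Otherwise, let $w$ be the midpoint of $s$ and $\lambda\wedge t$. By (3.3),

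$$J\ge p(w)-\log2\ge I/4-\log2 .$$

So $I\le8$ in both cases, and Step 1 applies.

*Step 3: the case $J>1$.*

Proposition 5.3 gives $\mathcal LJ\le(1+C/J)(DJ)^2$. Hence the function $\Psi(J)=\int_J^\infty q^{-C}e^{-q}dq$ satisfies $\mathcal L\Psi(J)\ge0$. It is also at most $1$ on $\{J\ge1\}$.

Stop when $J=1$ or $|y|=Y$. By Step 2, (3.1) and (3.7), we have $P_d\ge c_0\Psi(J)-o(1)$ at that time. Optional stopping gives, at the initial point,

$$
P_d(x)\ge c_0\Psi(J)\ge c_0\,e^{-1}(1+J)^{-C}e^{-J}.
$$

Since $J\le I$, the theorem follows. $\square$

The two theorems can also be compared in the same dimension.

**Corollary 3.3.** *There is an absolute constant $C$ such that, for every $F$, all $6\le k\le n$ and all $u\in(f_n,f_1)$,*

$$
\Big|\log\mathbb P\big(\Lambda_1^{(k)}\ge u\big)+I\Big|\le C\log\Big(2+I+\frac nk\cdot\frac{u-f_n}{f_1-u}\Big).
$$

*Proof.* Let $I'$ be the exponent for dimension $k-2/\theta$. It is obtained by replacing $\gamma$ with $\gamma-2\ge\theta k/6$. If $I'>0$, the optimal $s$ in (1.2) satisfies

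$$\gamma-2=\theta\sum_{j\ge2}(1-b_j(s))\le\theta ns(u-f_n).$$

Since $t<1/(f_1-u)$ in (1.2), we get $I'\le I+2\log\big(1+\frac{6n}k\frac{u-f_n}{f_1-u}\big)$. This also holds when $I'=0$. Apply Theorem 3.1 in dimension $k$ and Theorem 3.2 with $k-2/\theta$ in place of $k$. $\square$

## 4 Conclusion

One variational formula governs the upper tail of the largest eigenvalue of a matrix Dirichlet-weighted sum, uniformly over spectra and dimensions. At $k=1$ it reduces to a perturbed $\mathcal K_{\inf}$, and we claim no improvement over [15] in that case. For general $k$, the perturbation has a structural role, since the removed atom is the particle that crosses the barrier.

We have not optimized the constants in Theorem 3.2. We also leave open whether the factor $2$ in the real case and the shift of dimension in (1.1) can be removed.

## 5 Appendix

**Proposition 5.1.** *The function $P=P_{d,\ell}$ is smooth on $\mathcal X$ and satisfies $\mathcal L_dP=0$.*

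*Proof.* Let $\mathcal E$ be the event that defines $P$, and write $\langle Z\rangle=\mathbb E[Z\mathbf 1_{\mathcal E}]$. Put $\partial_j=x_j\partial_{x_j}$, $N_j=|g_j|^2$ and $M_j=|g_1^*g_j|^2$.

In the variables $\sqrt{|x_j|}\,g_j$, the event depends on $x$ only through its signs. Differentiating the Gaussian density proves smoothness and gives

$$
\partial_jP=\langle N_j-\theta d\rangle,\qquad(\partial_1^2+\theta d\,\partial_1)P=\langle N_1^2-(\theta d+1)N_1\rangle.\tag{5.1}
$$

Suppose that the local flow of a polynomial vector field $V$ preserves the inertia of $H$. Then

$$\big\langle\operatorname{div}V-2\operatorname{Re}\textstyle\sum_jg_j^*V_j\big\rangle=0 .$$

To prove this, multiply $V$ by a smooth cutoff, change variables along the resulting flow, which preserves $\mathcal E$, and remove the cutoff using Gaussian decay.

First take $V_1=Hg_1$, with the other components zero. The derivative of $H$ along this field is $x_1(Hg_1g_1^*+g_1g_1^*H)$, so $H$ moves by congruences. The real divergence of $g\mapsto Sg$ is $2\theta\operatorname{tr}S$ for self-adjoint $S$, and that of $g\mapsto|g|^2g$ is $2(\theta d+1)|g|^2$. We obtain

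$$
x_1\langle N_1^2-(\theta d+1)N_1\rangle+\sum_{j\ge2}x_j\langle M_j-\theta N_j\rangle=0.\tag{5.2}
$$

Next fix $j\ge2$, and take $V_1=x_jg_jg_j^*g_1$ and $V_j=-x_1g_1g_1^*g_j$. This field leaves $H$ unchanged. It gives $(x_1-x_j)\langle M_j\rangle=\theta\langle x_1N_1-x_jN_j\rangle$, that is,

$$
(x_1-x_j)\langle M_j-\theta N_j\rangle=\theta x_1(\partial_1-\partial_j)P.\tag{5.3}
$$

Since $x_j/(x_1-x_j)=b_j(\lambda)-1$, equations (5.1)–(5.3) yield

$$
(\partial_1^2+\theta d\,\partial_1)P+\theta\sum_{j\ge2}(b_j(\lambda)-1)(\partial_1-\partial_j)P=0 .
$$

Scale invariance gives $\sum_{j\ge2}\partial_jP=-\partial_1P$. Substituting this and $D=-\partial_1$ proves the claim. $\square$

**Proposition 5.2.** *Let $x\in\mathcal X$ satisfy $x_{n-d+1}<0$ and $|y|<Y$. Almost surely, the diffusion with generator $\mathcal L_d$ reaches $\{|y|=Y\}$ in finite time, before leaving $\mathcal X$. Moreover, (3.1) holds.*

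*Proof.* Up to its lifetime $\zeta$ in $\mathcal X$, the diffusion solves

$$
d\log x_1=\sqrt2\,dW+\big(\kappa(\lambda)+\theta(d-k)\big)d\tau,\qquad d\log|x_j|=-\theta b_j(\lambda)\,d\tau\quad(j\ge2),
$$

where $W$ is a Brownian motion. The drift of $y$ is at least $\theta\sum_{j\ge2}b_j(\lambda)-n\ge-n$. Consider the event that $|y|<Y$ throughout $[0,\zeta)$.

If $\zeta=\infty$ on this event, the increments of $W$ over unit intervals are bounded above, which has probability zero.

If $\zeta<\infty$, then $\int_0^\zeta\sum_jb_j(\lambda)\,d\tau<\infty$, so every $\log|x_j|$ has a finite limit. The coordinates $x_2,\dots,x_n$ solve the same scalar differential equation, and cannot collide while $x_1-x_2$ stays bounded below. Hence $\Delta=\log(x_1/x_2)$ must tend to zero. But $\Delta$ has noise $\sqrt2\,dW$ and drift at least

$$
\frac{2\theta}{1-e^{-\Delta}}-n\ge\frac1\Delta-n .
$$

By comparison, $\Delta/\sqrt2$ dominates a two-dimensional Bessel process with an added constant drift. By Girsanov's theorem, that process does not reach zero in finite time. So the event has probability zero.

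For (3.1), restrict $H$ to the line orthogonal to the last $d-1$ vectors $g_j$. This gives $P_d\ge\mathbb P(e^yG_1\ge G_2+\dots+G_n)$, where the $G_j$ are independent $\mathrm{Gamma}(\theta,1)$ variables. The right side tends to $1$ as $y\to\infty$. In the other direction,

$$
\frac H{|x_{n-d+1}|}\preceq e^y\sum_{j\le n-d}g_jg_j^*-\sum_{j>n-d}g_jg_j^*,
$$

and the last sum is almost surely positive definite. Hence $P_d\to0$ as $y\to-\infty$. $\square$

**Proposition 5.3.** *In the setting of Theorem 3.2, $J$ is smooth on $\{J>0\}$. On this set, $\mathcal LJ\le(1+C/J)(DJ)^2$ for an absolute constant $C$.*

*Proof.* The function $w\hat K'(w)$ is strictly convex on $(0,\lambda)$ and positive near both ends. In this proof, $s<t$ denote its two simple zeros. Thus $J=\hat K(s)-\hat K(t)$ is smooth.

*The generator.* Let $w\in\{s,t\}$ and $\beta_w=w/(\lambda-w)$, so that $\kappa(w)=-\theta\beta_w$. Differentiating the critical value $\hat K(w)$ gives

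$$
D[\hat K(w)]=-\theta\beta_w,\qquad D^2[\hat K(w)]=\theta\beta_w(1+\beta_w)-\frac{\theta^2\lambda^2}{(\lambda-w)^4\hat K''(w)}.
$$

By (3.2), its dot derivative is $-\theta\beta_w\kappa(\lambda)-\theta^2\beta_w^2$. The terms containing $\kappa(\lambda)$ cancel, leaving

$$
\mathcal L[\hat K(w)]=3\theta\beta_w+\theta(1-\theta)\beta_w^2-\frac{\theta^2\lambda^2}{(\lambda-w)^4\hat K''(w)}.
$$

For $1\le j\le n$, put

$$
v_j=\frac{1-sx_j}{1-tx_j},\qquad v=v_1>1,\qquad z=\frac st<v_j,\qquad B=(t-s)^2\hat K''(t).
$$

We have

$$DJ=\theta(\beta_t-\beta_s)=\frac{\theta\lambda(t-s)}{(\lambda-s)(\lambda-t)},\qquad \beta_t^2-\beta_s^2\ge(\beta_t-\beta_s)^2 .$$

The argument for (3.3), applied to $\hat K$, also gives $(t-s)^2|\hat K''(s)|\ge2J$. Therefore

$$
\frac{\mathcal LJ}{(DJ)^2}\le1+\frac1{2J}+E,\qquad E\triangleq\frac{v^2}B-\frac1\theta-\frac3{DJ}.
$$

It remains to show that $E\le C/J$.

*Formulas for $B$ and $J$.* Consider the signed measure $\nu=\theta\sum_j\delta_{v_j}-\gamma\delta_z$. The equations $\hat K'(t)=\hat K'(s)=0$ say that $q-1$ and $1-1/q$ have zero integral against $\nu(dq)$. So does their difference $\omega(q)=(q-1)^2/q$. Hence

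$$
B=\int(q-1)^2\,d\nu=\sum_jB_j,\qquad B_j\triangleq\theta\,\omega(v_j)(v_j-z)\ge0 .
$$

Similarly, $J=\int\psi\,d\nu$ with $\psi(q)=q-1-\log q$. The ratio

$$\varphi(q)\triangleq\frac{\psi(q)}{\omega(q)}=\int_0^1\frac{hq}{hq+1-h}\,dh$$

is concave, vanishes at $0$, and is at most $1$. It follows that

$$
J=\theta\sum_j\omega(v_j)\big(\varphi(v_j)-\varphi(z)\big)\le\sum_jB_j/v_j.\tag{5.4}
$$

Let $\varepsilon=1/100$ and $S=\{j:v_j\le2\varepsilon\}$.

*Case 1: $z\ge\varepsilon$ or $|S|\le k-1$.* We claim that

$$
\varepsilon J\le B_1/v+(B-B_1).\tag{5.5}
$$

If $z\ge\varepsilon$, this follows from (5.4). If $z<\varepsilon$, then $\psi(v_j)\le\psi(z)$ for $j\in S$, and $\theta|S|\le\gamma$. Thus

$$J\le\theta\sum_{j\notin S}\psi(v_j)\le\sum_{j\notin S}\frac{B_j}{v_j-z}.$$

This gives (5.5), because $v_j-z\ge\varepsilon$ outside $S$ and $v-z\ge v/2$.

If $B\ge\theta v^2$, then $E\le0$. Suppose that $B<\theta v^2$. Since $B_1\ge\theta(v-1)^3/v\ge\theta(v^2-3v)$, we have $E\le3v/B$ and $B-B_1\le3v$. Then (5.5) gives $\varepsilon J\le\min(B,4v)$.

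For $v\le6$, it follows that $E\le18/(\varepsilon J)$. For $v>6$, we have $B\ge v^2/4$, so $E\le12/v\le48/(\varepsilon J)$.

*Case 2: $z<\varepsilon$ and $|S|\ge k$.* From $\int\omega\,d\nu=0$, we get $\sum_{j\in S}\omega(v_j)\le(k-1)\omega(z)$. Hence

$$
1\le\sum_{j\in S}\Big(1-\frac{\omega(v_j)}{\omega(z)}\Big)=\sum_{j\in S}\frac{(v_j-z)(1-v_jz)}{v_j(1-z)^2}\le\frac{\sum_{j\in S}B_j}{\theta(1-\varepsilon)^2(1-2\varepsilon)^2}.
$$

So $\sum_{j\in S}B_j\ge0.9\,\theta$. Put $\eta=v-1>0$. Adding $B_1$ gives $B\ge\theta(\eta^2-\varepsilon\eta+0.9)$. Also, $DJ\le\theta\beta_t=\theta\eta/(1-z)$. Therefore

$$
\theta E\le\frac{2.01\,\eta+0.1}{\eta^2-0.01\,\eta+0.9}-\frac{2.97}{\eta}\le0,
$$

where the last step holds because $0.96\,\eta^2-0.13\,\eta+2.67>0$. $\square$
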